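# Polynomial-size circuits diagonalize thermal states: the expressive power of quantum Hamiltonian-based models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Hamiltonian-based model writes a mixed state as a unitary circuit applied to a classical distribution. This makes its entropy and partition function classical, but it requires the circuit to diagonalize the target. We prove that polynomial-size circuits can do so, to any inverse-polynomial accuracy, for every finite-range spin chain at every fixed temperature, and for few-body Hamiltonians of any geometry at high temperature. Nothing is measured or discarded, and one circuit serves the whole temperature range. If idle maximally mixed qubits are adjoined, the result extends to every Hamiltonian that can be annealed with a gapped quantum Gibbs sampler. We also prove that shallow circuits fail. On the transverse-field Ising and Heisenberg rings the required depth is a power of the system size, although these states can be sampled in constant depth.

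## I. Introduction

A quantum computer usually produces a mixed state by discarding part of a larger system. A more demanding route is the spectral form

$$\sigma=\sum_x p(x)\,U|x\rangle\langle x|U^\dagger . \tag{1}$$

Here the entropy of $\sigma$ is that of $p$, and $\log\sigma$ can be measured by undoing $U$. These features underlie the product spectrum ansatz [1] and Quantum Hamiltonian-Based Models (QHBMs) [2].

Sbahi et al. [3] developed metric-aware optimizers for such models and proposed them as a way around the sign problem in Hamiltonian learning. Their guarantees assume that the model class contains the target. They suggested that rapidly thermalizing systems should be good candidates, and left open which Gibbs states have a tractable diagonal ansatz, in particular one of fixed depth.

Diagonalizing circuits are known for special solvable models, such as free fermions [4]. For general interacting systems, studies of the form (1) have concentrated on local observables and densities [1, 5]. Much more is known about preparation alone. There are exact quantum Gibbs samplers [6, 7]. High-temperature states are mixtures of product states [8], and thermal states of chains are mixtures of constant-depth states [9]. Purifications can be prepared in polylogarithmic depth for chains [10] and under locality assumptions [11]. These methods leave behind a record correlated with the system, and do not provide an orthonormal basis.

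We show how to remove that record at polynomial cost. To our knowledge, this gives the first efficient spectral representation of Gibbs states for general classes of non-commuting Hamiltonians. We also show that the polynomial cost in depth is unavoidable.

## II. Overview of contributions

### A. Efficient diagonalization of many-body states

Write $\rho_s=e^{-sH}/\operatorname{tr}e^{-sH}$. Throughout, "poly" means bounded by a fixed polynomial in $n/\varepsilon$.

**Definition.** A family of $n$-qubit Hamiltonians is *efficiently diagonalizable up to $\beta$* if for every $\varepsilon\in(0,1)$ there exist

- a nondecreasing function $E$ on $\{0,\dots,2^n-1\}$ taking poly many values,
- a unitary $V$ with $\|H-\sum_xE(x)V|x\rangle\langle x|V^\dagger\|\le\varepsilon$, and
- a circuit $C$ of poly many two-qubit gates, acting on the system and a workspace,

such that, with $p_s(x)\propto e^{-sE(x)}$,

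$$\sum_xp_s(x)\,\big\|C|x\rangle|0\rangle-(V|x\rangle)|0\rangle\big\|^2\le\varepsilon\qquad\text{for all }s\in[0,\beta]. \tag{2}$$

**Theorem 1.**

(a) *Let $H=\sum_xh_{x,x+1}$ act on a chain with a fixed number of qubits per site, with $\|h_{x,x+1}\|\le1$. Then $H$ is efficiently diagonalizable up to every fixed $\beta$.*

(b) *Let $H=\sum_Ph_PP$ be a sum of Pauli strings of weight at most $k$, with $\sum_{P\ni x}|h_P|\le1$ for each qubit $x$. Then $H$ is efficiently diagonalizable up to a constant $\beta_0(k)>0$.*

Blocking and folding extend (a) to all finite-range chains and rings. No translation invariance, integrability or ergodicity is assumed.

The classical part of the model is a step function, so it is easy to sample and normalize. The relative entropies between $Vp_sV^\dagger$ and $\rho_s$ in the two directions are the losses used in [3]. Their sum is $s\operatorname{tr}[(Vp_sV^\dagger-\rho_s)(H-VEV^\dagger)]\le2s\varepsilon$.

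The theorem also gives efficient compression of a *single copy* of a Gibbs state at the optimal length. Suppose the $2^r$ largest eigenvalues of $\rho_\beta$ sum to $1-\delta$. Apply $C^\dagger$ and keep the $r$ least significant qubits. Since $p_\beta$ is nonincreasing, padding with zeros and applying $C$ restores any purification up to error $O(\sqrt{\delta+(1+\beta)\varepsilon})$.

### B. Fast mixing implies efficient diagonalization

Consider a Lindbladian $\mathcal L(X)=GX+XG^\dagger+\sum_{a=1}^mJ_aXJ_a^\dagger$ in the standard detailed-balance form

$$G+G^\dagger+\sum_aJ_a^\dagger J_a=0,\qquad A\rho^{1/2}=\rho^{1/2}A^\dagger\quad(A=G,J_1,\dots,J_m). \tag{3}$$

The samplers of [7] have this form. Call $\mathcal L$ a *gapped sampler* for $\rho$ if $m$ is polynomial in $n$, the operators $G,J_a$ are efficient (Sec. III A), and $\rho$ is the unique stationary state, with inverse-polynomial spectral gap.

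**Theorem 2.** *Let $H$ be efficient and let $\beta$ be at most polynomial in $n$. Suppose $\rho_s$ has a gapped sampler, with uniform bounds, for all $s\in[0,\beta]$. Then $H\otimes\mathbb 1$ on $2n$ qubits is efficiently diagonalizable up to $\beta$.*

The idle qubits only add a known constant to the entropy. In this sense, spectral models can represent every state that gapped annealing can prepare.

### C. Shallow models fail

Let $H=\sum_xh_x$ act on a ring of $n$ sites, where the $h_x$ are translates of a fixed operator on two neighboring sites. Its energy current is $\mathcal J=\sum_xj_x$, with $j_x=i[h_x,h_{x+1}]$. Attach any number of workspace qubits to each site. A unitary has *range* $\ell$ if it maps each single-site operator to one supported within distance $\ell$.

**Theorem 3.** *Fix $\beta>0$, and suppose $\mathcal J\ne0$ and $[H,\mathcal J]=0$. For every unitary $C$ of range $\ell\ge1$ and every state $p$ diagonal in the computational basis,*

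$$\tfrac12\big\|CpC^\dagger-\rho_\beta\otimes|0\rangle\langle0|\big\|_1\ge1-O(\ell^{13}/n).$$

The hypothesis holds for the Heisenberg ring [12]. It also holds for the transverse-field Ising model, the benchmark in [3], where $\mathcal J\propto\sum_x(Y_xZ_{x+1}-Z_xY_{x+1})$. For these systems, the least nearest-neighbor depth of a spectral model with fixed small error is therefore $n^{\Theta(1)}$.

## III. Background

### A. Efficient operators

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The span of the first $d$ basis states of a register is $\mathbb C^d$, with projector $\mathbb 1_d$.

A possibly rectangular operator $A$ is *efficient* if for each $\delta\in(0,1)$ some circuit $C$ satisfies $\|\alpha\langle0|C|0\rangle-A\|\le\delta$, with $\alpha$ and the circuit size polynomial in $n/(\varepsilon\delta)$. For a family or a random operator, one polynomial must serve all members. Block-encoding arithmetic and singular value transformation [13] give three rules.

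- **(E1)** Adjoints, tensor products with the identity, and linear combinations of poly many efficient operators with poly coefficients are efficient. So is a partial permutation with poly weights, if the map, its inverse and the weights are efficiently computable.
- **(E2)** By uniform singular value amplification, an efficient contraction can be encoded with $\alpha=1$. Hence products of poly many efficient contractions, or of boundedly many efficient operators, are efficient.
- **(E3)** If $A$ is efficient and Hermitian, and $f$ has poly supremum and Lipschitz constant on an interval containing its spectrum, then $f(A)$ is efficient. This follows by polynomial approximation.

We nest these rules only a bounded number of times. A positive definite operator is *explicit* if its logarithm is efficient.

**Lemma 4.** *Let $\omega$ be explicit and $A$ efficient, with $\|A^{-1}\|\le$ poly. Put $B=A\omega^{1/2}$. Then $B^\dagger B$ and $BB^\dagger$ are explicit, and the unitary $B(B^\dagger B)^{-1/2}$ is efficient.*

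The proof is in Appendix A.

### B. Gibbs states of chains

We use two facts about chains as in Theorem 1(a). Constants depend only on the local dimension and an upper bound for $\beta$.

- **(F1)** [14] Let $\omega_I$ be the Gibbs state of the terms inside an interval $I$. For adjacent $I,I'$, the operator $\mathcal E=\omega_{II'}^{1/2}(\omega_I\otimes\omega_{I'})^{-1/2}$ and its inverse have norm $O(1)$. For every $r$, it is within $O(e^{-r})$ of an operator supported within distance $r$ of the cut. The same norm and locality bounds hold for $\rho^uA\rho^{-u}$, where $|u|\le1$ and $A$ is bounded and acts on three consecutive sites.
- **(F2)** [10, Cor. I.2] Operators $A,B$ on intervals at distance $r$ have covariance $O(\|A\|\|B\|e^{-\mu r})$, with $\mu>0$.

Both facts apply to a ring, by folding it so that a chosen arc lies at one end.

## IV. From channels to diagonalizing circuits

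### A. Motivation

To diagonalize $H$ approximately, we must map each thin energy shell unitarily onto a set of basis states of the same dimension. The classical analogue is optimal compression of a samplable set [15].

We do this along a sequence of states joined by channels. Each state is replaced by a projector of nearly the same rank $N$, and each channel by a near-bijection between consecutive projectors. The costs of these steps add. A final step removes the auxiliary registers.

### B. Matchings between subspaces

Fix $N$, and let $P,P'$ be projectors of rank at most $N$. A *matching of defect $\delta$* is a contraction $Z=P'ZP$ with $\|Z\|_2^2\ge(1-\delta)N$. Defects add under composition, because $\operatorname{tr}[(P'-Z_2^\dagger Z_2)(P'-Z_1Z_1^\dagger)]\ge0$ gives

$$\|Z_2Z_1\|_2^2\ge\|Z_1\|_2^2+\|Z_2\|_2^2-N .$$

If both ranks are at least $(1-\delta)N$, a *fractional matching of defect $\delta$* is a random operator $L=P'LP$ with

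$$\|\mathbb E L^\dagger L-P\|_1\le\delta N,\qquad\|\mathbb E LL^\dagger-P'\|_1\le\delta N .$$

For a state $\sigma$ and a power of two $N$ with $\log N\le$ poly, define

$$P_N(\sigma)=\sum_{j=1}^N\mathbb 1[N\sigma\ge j]\otimes|j\rangle\langle j|,\qquad\Delta_N(\sigma)=\operatorname{tr}\min(\sigma,1/N).$$

The rank of $P_N(\sigma)$ lies between $(1-\Delta_N(\sigma))N$ and $N$. This is a version of the flattening used in one-shot information theory [16].

A *link of loss $\delta$* from $\sigma$ to $\sigma'$ is an efficient random operator $K$ with

$$\mathbb EK^\dagger K\le\mathbb 1,\qquad\mathbb EK\sigma K^\dagger\le\sigma',\qquad\mathbb E\operatorname{tr}K\sigma K^\dagger\ge1-\delta,$$

and with $K\sigma K^\dagger\le\kappa\sigma'$ always, for some $1\le\kappa\le$ poly. It is *exact* if $\delta=0$.

The next three lemmas are proved in Appendix B. In them, $\delta$ and $\eta$ are small and at least 1/poly.

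**Lemma 5 (flattening).** *Suppose explicit states $\sigma,\sigma'$ are joined by a link of loss $\delta$, and $\Delta_N(\sigma),\Delta_N(\sigma')\le\delta$. Then there is an efficient fractional matching of defect $6\delta$ from $P_N(\sigma)$ to $P_N(\sigma')$.*

**Lemma 6 (exchange).** *Suppose $L$ is an efficient fractional matching of defect $\eta^3$, with $\|L\|\le B$ and $B\ge1$. For every integer $D$ with $B^4\eta^{-5}\le D\le$ poly, there is an efficient matching from $P\otimes\mathbb 1_D$ to $P'\otimes\mathbb 1_D$ of defect $O(\eta)$, relative to $ND$.*

**Lemma 7 (shrinking).** *Let $\Pi$ be a projector of rank $d$. Let $A=A\Pi$ be an efficient contraction into $\mathbb C^{N'}$, with $N'/d\le$ poly and $\|A\|_2^2\ge(1-\delta)d$. Then there is an efficient matching from $\Pi$ to $\mathbb 1_d$ of defect $O(\delta)$, relative to $d$.*

### C. Energy shells

It suffices to achieve error $O(\varepsilon)$ for small $\varepsilon$. Let $\mathcal B\subset[0,\beta]$ be a grid of poly size containing both endpoints, with spacing at most $1/(4\|H\|)$. Over one spacing, each eigenvalue of $\rho_s$ changes by a factor of at most $e^{1/2}$.

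Partition the energy axis into intervals of width $w=\varepsilon/(1+\beta)$. At most $m_0=2\|H\|/w+2$ of them meet the spectrum. Their spectral projectors are the *shells*. Call an energy an *edge* energy if it is within $\varepsilon^2w/(2m_0|\mathcal B|)$ of an endpoint. By averaging over translations of the partition, we can ensure that the edge energies have total weight at most $\varepsilon^2/m_0$ in each $\rho_s$, $s\in\mathcal B$.

A shell $\Pi$ of rank $d$ is *heavy* if $p:=\operatorname{tr}\rho_s\Pi\ge\varepsilon/m_0$ for some $s\in\mathcal B$. Fix such an $s$. Then $\rho_s\ge p/(ed)$ on the shell, so its non-edge part $\Pi^\circ$ has rank at least $(1-e\varepsilon)d$. By (E3), some efficient function $\chi$ of $H$ satisfies $\Pi^\circ\le\chi\le\Pi$.

**Proposition 8.** *Let $a\in\{0,n\}$. Suppose that for each heavy shell there are powers of two $M,N,D$, a projector $P\ge\Pi^\circ\otimes\mathbb 1_M$, and an efficient contraction $Z=Z(P\otimes\mathbb 1_D)$ into $\mathbb C^{ND}$, with*

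$$\operatorname{tr}(P\otimes\mathbb 1_D-Z^\dagger Z)=O(\varepsilon dMD),\qquad D,\ \frac N{dM},\ \frac M{2^a}\le\text{poly}.$$

*Then $H\otimes\mathbb 1_{2^a}$ is efficiently diagonalizable up to $\beta$.*

*Proof.* The hypotheses give $\|Z(\chi\otimes\mathbb 1_M\otimes\mathbb 1_D)\|_2^2\ge(1-O(\varepsilon))dMD$. Put $M'=\min(M,2^a)$ and write $\mathbb C^M\otimes\mathbb C^D=\mathbb C^{M'}\otimes\mathbb C^{MD/M'}$. Fix the best basis vector in the last factor. Lemma 7 applies to the resulting contraction on $\Pi\otimes\mathbb 1_{M'}$.

Tensor its output with $\mathbb 1_{2^a/M'}$ and take the adjoint. This gives an efficient matching of defect $O(\varepsilon)$ from an interval of $2^ad$ basis states to the shell of $H\otimes\mathbb 1_{2^a}$.

Assign consecutive intervals to all shells in order of energy, and let $E(x)$ be the lower energy of the shell assigned to $x$. Let $Z_*$ be the sum of the matchings over heavy shells. It is an efficient contraction. Write $Z_*=V|Z_*|$, where the unitary $V$ maps every interval onto its shell. Then $\|H\otimes\mathbb 1-VEV^\dagger\|\le w$.

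By (E2), choose $C$ with $\|\langle0|C|0\rangle-Z_*\|\le\varepsilon$. Then

$$\|C|x\rangle|0\rangle-(V|x\rangle)|0\rangle\|^2\le2\big(1-\langle x|Z_*^\dagger Z_*|x\rangle\big)+2\varepsilon .$$

This averages to $O(\varepsilon)$ on each heavy interval. For every $s\in[0,\beta]$, the other intervals have total $p_s$-weight $O(\varepsilon)$. ∎

### D. A criterion without idle qubits

A *ladder* for $\rho$ is a sequence of explicit states $\varrho_0,\dots,\varrho_T=\rho$, where $T\le$ poly and $\varrho_0=1$ is one-dimensional, together with exact links $K_t$ from $\varrho_{t-1}$ to $\varrho_t$. We require the channels $\mathcal R_t(X)=\mathbb EK_tXK_t^\dagger$ to satisfy

$$\mathcal R_T\circ\cdots\circ\mathcal R_{t+1}(\mathbb 1)\le\kappa\mathbb 1\quad\text{for all }t,\qquad 1\le\kappa\le\text{poly}. \tag{4}$$

This condition prevents an intermediate state from carrying much more entropy than the final one.

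**Theorem 9.** *If $H$ is efficient and $\rho_s$ has a ladder, with uniform bounds, for all $s\in[0,\beta]$, then $H$ is efficiently diagonalizable up to $\beta\le$ poly.*

*Proof.* Fix a heavy shell and set $\delta=(\varepsilon/T)^3$. We condition the ladder on ending near this shell, using a quantum Doob transform [17]. Define

$$Y_T=\chi+\delta p\,\mathbb 1,\qquad Y_{t-1}=\mathbb EK_t^\dagger Y_tK_t,\qquad\sigma_t=Y_t^{1/2}\varrho_tY_t^{1/2}/z,$$

where $z=\operatorname{tr}\rho_sY_T\in[p/2,2p]$. Note that $\delta p\le Y_t\le2$.

*The $Y_t$ are efficient.* Given $\delta'$, the matrix Hoeffding inequality [18] supplies $m$ samples $K_t^{(i)}$, with $m$ polynomial in $n/(\varepsilon\delta')$, whose empirical means of $K^\dagger K$ and $K^\dagger Y_tK$ have error at most $\delta'$. Thus

$$V_t=((1+\delta')m)^{-1/2}\sum_i|i\rangle\otimes K_t^{(i)}$$

is a contraction with $\|V_t^\dagger(\mathbb 1\otimes Y_t)V_t-Y_{t-1}\|\le3\delta'$. Compressing $\mathbb 1\otimes Y_T$ by $V_T\cdots V_{t+1}$ gives $Y_t$ up to $3T\delta'$, and (E2) applies.

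By Lemma 4 the $\sigma_t$ are explicit. They are joined by the exact links $Y_t^{1/2}K_tY_{t-1}^{-1/2}$.

*The $\sigma_t$ fit in dimension $d\cdot$poly.* By (4), the positive operator $Y_t-\delta p$ has trace at most $\kappa d$. The state $\sigma_t$ has the same spectrum as $\tilde\sigma=\varrho_t^{1/2}Y_t\varrho_t^{1/2}/z$. With $Q=\mathbb 1[\varrho_t\ge\lambda]$,

$$\Delta_N(\sigma_t)\le\frac{\operatorname{tr}Q}N+\operatorname{tr}\tilde\sigma(\mathbb 1-Q)\le\frac1{\lambda N}+\frac{\lambda\kappa d+\delta p}z .$$

Take $\lambda=\delta p/(\kappa d)$, and let $N$ be the least power of two above $\kappa d/(\delta^2p)$. Then $\Delta_N(\sigma_t)\le5\delta$.

Apply Lemmas 5 and 6 at each step, with a common $D$. Since $P_N(\sigma_0)=\mathbb 1_N$, composing and taking the adjoint gives an efficient matching from $P_N(\sigma_T)\otimes\mathbb 1_D$ to $\mathbb 1_{ND}$. Its defect is $O(T\delta^{1/3})=O(\varepsilon)$.

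Finally, $\sigma_T$ commutes with $H$ and is at least $1/(6d)$ on $\Pi^\circ$. Let $M$ be the largest power of two not exceeding $N/(6d)$. Then $M\le$ poly and $dM\ge N/12$, so Proposition 8 applies with $a=0$. ∎

### E. Applications

Appendix C constructs ladders for chains and at high temperature, which proves Theorem 1. Appendix D obtains fractional matchings directly from a gapped sampler, which proves Theorem 2.

Theorem 3 is proved in Appendix E. A shallow spectral model has a complete commuting family of local symmetries. If the Gibbs state nearly shared them, it could not carry a conserved energy current.

## V. Discussion & Outlook

At polynomial size, the spectral form (1) is expressive enough for chains, for high temperatures and, with idle qubits, for gapped annealing. At fixed local depth it fails even for the Ising ring.

The upper bounds are existence theorems. The circuits use clean workspace, the polynomials have large degree, and the shell dimensions are built in. We do not prove that the optimizers of [3], or any other algorithm, find these circuits efficiently. It also remains open whether the idle qubits in Theorem 2 can be removed, and whether Theorem 3 extends to diffusive chains.

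## Appendix A: Explicit operators

*Proof of Lemma 4.* A resolvent integral of the following kind is also used in [11].

Let $\sigma=B^\dagger B$. For $\lambda=e^u$, put

$$a=\sqrt{\omega/(\omega+\lambda)},\qquad b=\sqrt{\lambda/(\omega+\lambda)},\qquad M=aA^\dagger Aa+b^2 .$$

Both $a$ and $b$ are 1-Lipschitz functions of $\log\omega$. Since $a^2+b^2=\mathbb 1$, we have $M\ge\min(1,\|A^{-1}\|^{-2})$, so $M^{-1}$ is efficient.

Now $\sigma+\lambda=(\omega+\lambda)^{1/2}M(\omega+\lambda)^{1/2}$. The standard integrals for the logarithm and the inverse square root therefore become

$$\log\sigma=\int_{\mathbb R}\Big(\frac\lambda{1+\lambda}-bM^{-1}b\Big)du,\qquad W:=B\sigma^{-1/2}=\frac1\pi\int_{\mathbb R}AaM^{-1}b\,du .$$

The integrands equal $\frac{\lambda}{1+\lambda}-\frac\lambda{\sigma+\lambda}$ and $W\frac{\sqrt{\lambda\sigma}}{\sigma+\lambda}$. They are 1-Lipschitz in $u$ and decay exponentially once $|u|$ exceeds $\|\log\sigma\|\le$ poly. Riemann sums and (E1) show that both integrals are efficient. Finally, $\log BB^\dagger=W(\log\sigma)W^\dagger$. ∎

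## Appendix B: Constructing matchings

### 1. Flattening

*Proof of Lemma 5.* Let $f$ be $0$ on $[0,1]$, $1$ on $[1+\delta,\infty)$, and linear in between. For $0\le x\le N$,

$$x-\delta x-\min(x,1)\le\sum_{j=1}^Nf(x/j)^2\le x. \tag{B1}$$

Put $f_j=f(N\sigma/j)$, $f'_k=f(N\sigma'/k)$ and

$$L_{kj}=(N\sigma')^{-1/2}f'_kKf_j .$$

The upper bound in (B1) gives

$$\sum_k\mathbb EL_{kj}^\dagger L_{kj}\le f_j^2,\qquad\sum_j\mathbb EL_{kj}L_{kj}^\dagger\le f_k'^2. \tag{B2}$$

Write $\sum_jf_j^2=Nu\sigma$ and $\sum_kf_k'^2=Nu'\sigma'$, where $0\le u,u'\le\mathbb 1$. The lower bound in (B1) gives

$$\begin{aligned}\frac1N\sum_{j,k}\mathbb E\|L_{kj}\|_2^2&=\mathbb E\operatorname{tr}(u'Ku\sigma K^\dagger)\\&\ge1-\delta-\operatorname{tr}(\mathbb 1-u)\sigma-\operatorname{tr}(\mathbb 1-u')\sigma'\ge1-5\delta .\end{aligned}$$

Discard the pairs with $j>\Lambda k$, where $\Lambda=\kappa/\delta$. Since $\|\sigma'^{-1/2}K\sigma^{1/2}\|^2\le\kappa$, we have $\|L_{kj}\|_2^2\le\kappa\operatorname{tr}f_j^2/j$. Each $j$ loses fewer than $j/\Lambda$ pairs, so the discarded weight is at most $\delta N$.

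Let $N=2^b$. Choose $r\in\{0,\dots,b\}$ uniformly, and then a uniform cyclic shift $\pi$ of $\{1,\dots,2^r\}$. This gives

$$q_{kj}:=\Pr[\pi(j)=k]\ge\frac1{2(b+1)\max(j,k)} .$$

Independently choose $y\in\{0,1\}^b$ uniformly, and set $s_j=(-1)^{y\cdot(j-1)}$ using binary expansions. Define

$$L=\sum_{k=\pi(j),\ j\le\Lambda k}s_j\,q_{kj}^{-1/2}\,L_{kj}\otimes|k\rangle\langle j| .$$

The signs cancel cross terms, so

$$\mathbb ELXL^\dagger=\sum_{j\le\Lambda k}\mathbb EL_{kj}X_{jj}L_{kj}^\dagger\otimes|k\rangle\langle k|, \tag{B3}$$

and likewise for $L^\dagger$. By (B2), $\mathbb EL^\dagger L\le P_N(\sigma)$ and $\mathbb ELL^\dagger\le P_N(\sigma')$. Both have trace at least $(1-6\delta)N$, so the defect is at most $6\delta$.

For efficiency, let $\hat\jmath=\operatorname{diag}(1,\dots,N)$ and $g(x)=f(x)/\sqrt x$. Then

$$L=g(N\sigma'\otimes\hat\jmath^{-1})\,(K\otimes S)\,f(N\sigma\otimes\hat\jmath^{-1}).$$

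Here $S$ is a partial permutation with weights $s_j(kq_{kj})^{-1/2}$, of modulus at most $\sqrt{2(b+1)\Lambda}$. The outer factors are $O(1/\delta)$-Lipschitz functions of efficient logarithms. ∎

### 2. Exchange

The order of interactions below is that of a countercurrent heat exchanger. Its classical form is studied in [19].

*Proof of Lemma 6.* Take the direct sum of $D$ copies of the input space, called rows, and $D$ copies of the output space, called columns. Write $P_i,P'_j$ for the copies of the projectors, and put $\gamma=1/(\eta^2D)$. For each pair $(i,j)$, in lexicographic order, apply

$$u_{ij}=\exp\big(\pm\sqrt\gamma\,(L^{ij}-L^{ij\dagger})\big).$$

Here $L^{ij}$ is an independent copy of $L$ from row $i$ to column $j$, and the sign is independent and uniform. The product $U$ is efficient by (E2) and (E3).

The unitary $u_{ij}$ fixes $P_i+P'_j$ and all the other projectors. Odd orders vanish on averaging, so Taylor's theorem gives

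$$\mathbb Eu_{ij}P_iu_{ij}^\dagger=P_i+\gamma\,\mathbb E(L^{ij}L^{ij\dagger}-L^{ij\dagger}L^{ij})+R,\qquad\|R\|_1\le\gamma^2B^4N .$$

Consider operators $\sum a_iP_i+\sum b_jP'_j$ with coefficients in $[0,1]$. Up to trace-norm error $(2\gamma\eta^3+\gamma^2B^4)N$, the averaged step acts by

$$(a_i,b_j)\mapsto\big((1-\gamma)a_i+\gamma b_j,\ \gamma a_i+(1-\gamma)b_j\big).$$

Channels contract the trace norm, so the total error over $D^2$ steps is at most $3\eta ND$.

The scalar recursion describes a particle on a $D\times D$ grid that switches between its row and column with probability $\gamma$ at each crossing. On the infinite grid, its successive run lengths $X_1,Y_1,X_2,Y_2,\dots$ are independent and geometric, with mean $1/\gamma$. A particle starting in row $i$ leaves the finite grid along a column whenever, for some $r$,

$$X_1+\dots+X_r\le D\qquad\text{and}\qquad i+Y_1+\dots+Y_r>D .$$

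Take $r=\lfloor\gamma(D-i/2)\rfloor$. Each sum has variance at most $D/\gamma=\eta^2D^2$. For $i\ge\eta D$ and $\eta\le1/4$, failure requires a deviation of at least $i/4$ from the mean. By Chebyshev's inequality it has probability at most $32\eta^2D^2/i^2$.

Summing over $i$, the initial data $a\equiv1$, $b\equiv0$ end with $\sum_jb_j\ge(1-O(\eta))D$. The block $Z$ of $U$ from rows to columns therefore satisfies $\mathbb E\|Z\|_2^2\ge(1-O(\eta))ND$. It is a matching because $U$ is the identity outside $\sum P_i+\sum P'_j$. Fix a realization that attains the mean. ∎

### 3. Shrinking

*Proof of Lemma 7.* Enlarge $N'$ to a power of two that is at least $d$. For a unitary $R$ on $\mathbb C^{N'}$, consider $T=\mathbb 1_dRA$ on the range of $\Pi$.

Suppose first that $R$ is Haar distributed. Then $T$ has the law of $\Gamma_1|\Gamma|^{-1}|A|$, where $\Gamma$ is an $N'\times d$ complex Gaussian matrix with entry variance $1/d$, and $\Gamma_1$ is its top square block. We count the bad singular values of each factor.

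- Let $v=(\delta/d)\operatorname{tr}(\Gamma_1^\dagger\Gamma_1+\delta^2)^{-1}$. Gaussian integration by parts gives $1-\delta\,\mathbb Ev=\mathbb Ev^2$, so $\mathbb Ev\le1$. On average, at most $2\delta d$ singular values of $\Gamma_1$ lie below $\delta$.
- Since $\mathbb E\|\Gamma\|_2^2=N'$, on average at most $\delta d$ singular values of $\Gamma$ exceed $\sqrt{N'/(\delta d)}$.
- At most $2\delta d$ singular values of $A$ lie below $1/\sqrt2$.

These counts add under multiplication. On average, at most $5\delta d$ eigenvalues of $T^\dagger T$ lie below $t_0=\delta^3d/(2N')$. With $m=\lceil t_0^{-1}\ln(1/\delta)\rceil\le$ poly,

$$\mathbb E\operatorname{tr}\Pi(\mathbb 1-T^\dagger T)^m\le6\delta d .$$

By [20], random circuits of size polynomial in $\log N'$, $m$ and $\log(1/\xi)$ reproduce the $m$-fold Haar twirl to diamond-norm error $\xi$. Expanding the power shows that replacing Haar measure by these circuits changes the expectation by at most $(2N')^m\xi$. Take $\xi=\delta(2N')^{-m}$. Some poly-size circuit $R$ then makes the trace at most $7\delta d$.

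For this $R$, at most $14\delta d$ eigenvalues of $T^\dagger T$ on the range of $\Pi$ lie below $1/(2m)$. The required matching is $T\max(T^\dagger T,1/(2m))^{-1/2}$, which is efficient by (E3). ∎

## Appendix C: Ladders for Gibbs states

By Theorem 9, the following two constructions prove Theorem 1. Their bounds are uniform over inverse temperatures in $[0,\beta]$.

### 1. Chains

Let $\varrho_t$ be the marginal of the Gibbs state $\rho$ on the first $t$ sites. Let $\omega_t,\omega'_t$ be the Gibbs states of the two sides of that cut, and let $\mathcal E$ be as in (F1). Then

$$\varrho_t=\omega_t^{1/2}X_t\,\omega_t^{1/2},\qquad X_t=\operatorname{tr}_{>t}\big[\omega_t'^{1/2}\mathcal E^\dagger\mathcal E\,\omega_t'^{1/2}\big].$$

The map from $\mathcal E^\dagger\mathcal E$ to $X_t$ is unital and completely positive, and does not enlarge supports. Hence $\|X_t^{\pm1}\|=O(1)$, and $X_t$ is $\delta$-close to an operator on $O(\log(2/\delta))$ qubits. So $X_t$ is efficient.

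By Lemma 4, $\varrho_t$ is explicit and $X_t^{1/2}\omega_t^{1/2}=W_t\varrho_t^{1/2}$, with $W_t$ an efficient unitary. As in [11], factor the Petz operator:

$$F_t:=\varrho_t^{1/2}\varrho_{t-1}^{-1/2}=W_t^\dagger X_t^{1/2}\,\big(\omega_t^{1/2}\omega_{t-1}^{-1/2}\big)\,X_{t-1}^{-1/2}W_{t-1}.$$

Identities on site $t$ are understood. The middle factor is efficient by (F1), so $F_t$ is efficient.

Let $q$ be the site dimension. Take $K_t=\sqrt q\,F_t(\mathbb 1\otimes|i\rangle)$, with $i$ uniform. Then

$$\mathbb EK_t^\dagger K_t=\mathbb 1,\qquad\mathbb EK_t\varrho_{t-1}K_t^\dagger=\varrho_t,\qquad K_t\varrho_{t-1}K_t^\dagger\le q\varrho_t .$$

The left side of (4) telescopes to $\rho^{1/2}(\varrho_t^{-1}\otimes\mathbb 1)\rho^{1/2}$. It is $O(1)$ because $\rho\le O(1)\,\omega_t\otimes\omega'_t\le O(1)\,\varrho_t\otimes\mathbb 1$. ∎

### 2. High temperature

As in [8], we add one qubit at a time. Let $H_t$ consist of the terms supported on the first $t$ qubits, and let $\varrho_t$ be its Gibbs state. We construct a channel that takes $\omega=\varrho_{t-1}\otimes\mathbb 1/2$ exactly to $\varrho_t$.

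**Estimates.** Let $|P|$ be the weight of a Pauli string. We use the submultiplicative norm

$$\Big\|\sum y_PP\Big\|_\#=\sum|y_P|4^{|P|}.$$

It dominates the operator norm and is invariant under Pauli conjugation.

The $r$-fold commutator of $H_{t-1}$ with $P$ is a combination of products $P_r\cdots P_1P$, where each $P_i$ is a string of $H$. The coefficients have absolute sum at most $\prod_{i<r}2(|P|+ik)$, and $PP_r\cdots P_1P$ has weight at most $rk$. Summing the commutator series gives, for $|u|\le1$,

$$\|P\omega^uP\omega^{-u}-\mathbb 1\|_\#\le(1-2k4^k\beta)^{-|P|/k}-1=:(1+b)^{|P|}-1. \tag{C1}$$

Choose $\beta_0$ so that $b\le1/8$. Then $P\omega P=(\mathbb 1+\Theta_P)\omega$, with $\|\Theta_P\|_\#\le b(2^{|P|}-1)$.

The terms of $H_t-H_{t-1}$ have total strength at most 1. The Dyson series and (C1) therefore give $\|\varrho_t^u\omega^{-u}-\mathbb 1\|_\#=O_k(\beta)$ for $|u|\le1$.

Write $\mathcal S(Y)=Y\omega+\omega Y^\dagger$. After decreasing $\beta_0$, we have $\varrho_t-\omega=\mathcal S(Y_0)$, where $Y_0=(\varrho_t\omega^{-1}-\mathbb 1)/2$ satisfies $\|Y_0\|_\#\le1/2$.

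**One correction step.** Let $Y=\sum y_PP$, with $\operatorname{tr}\mathcal S(Y)=0$. For each $P\ne\mathbb 1$ with $y_P\ne0$, choose a single-qubit Pauli $Q$ that anticommutes with $P$. Set

$$a=2^{-|P|},\qquad c=\sqrt{1-a^2},\qquad z=a\,y_P/|y_P|,\qquad r_P=|y_P|/(ca),$$

$$\Phi_P(X)=\tfrac12(c+zP)(X+QXQ)(c+\bar zP).$$

Anticommutation makes $\Phi_P$ trace preserving. Expanding gives $r_P(\Phi_P(\omega)-\omega)=\mathcal S(y_PP+N_P)$, where

$$N_P=r_P\Big[\tfrac{a^2}2\Theta_P+\tfrac{c^2}4\Theta_Q+\tfrac{cz}2P\Theta_Q+\tfrac{a^2}4P\Theta_QP(\mathbb 1+\Theta_P)\Big].$$

Since $r_P\le2^{|P|+1}|y_P|$,

$$\|N_P\|_\#\le b|y_P|\big(1+\tfrac122^{|P|}+\tfrac124^{|P|}+\tfrac12\big)\le2b|y_P|4^{|P|}.$$

The trace condition gives $|\operatorname{Re}y_{\mathbb 1}|\le\sum_{P\ne\mathbb 1}|y_P|\le\|Y\|_\#/4$. With $Y'=(\operatorname{Re}y_{\mathbb 1})\mathbb 1-\sum_PN_P$, we obtain

$$\mathcal S(Y)=\sum_Pr_P(\Phi_P(\omega)-\omega)+\mathcal S(Y'),\qquad\|Y'\|_\#\le\tfrac12\|Y\|_\#,\qquad\sum_Pr_P\le\|Y\|_\# .$$

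The remainder $\mathcal S(Y')$ is again traceless.

**The link.** Iterating from $Y_0$ gives $\varrho_t=\omega+\sum_ir_i(\Phi_i(\omega)-\omega)$, with $\sum r_i\le1$. Thus $\varrho_t=\Phi(\omega)$, where $\Phi$ is a convex combination of the identity and the channels $\Phi_i$.

Choose one of these channels with its weight, and choose uniform bits $e,e'$. Let

$$K_t=(c+zP)Q^{e}(\mathbb 1\otimes|e'\rangle),$$

or $K_t=\mathbb 1\otimes|e'\rangle$ if the identity was chosen. This operator is efficient, and $\mathcal R_t(X)=\Phi(X\otimes\mathbb 1/2)$.

By (C1), $\|\omega^{-1/2}zP\omega^{1/2}\|\le1$ and $\|\omega^{-1/2}Q\omega^{1/2}\|\le2$. Together with $\|\varrho_t^{-1/2}\omega^{1/2}\|=O(1)$, this gives $K_t\varrho_{t-1}K_t^\dagger\le O(1)\varrho_t$. Finally, $(c+a)^2\le2$ implies $\mathcal R_t(\mathbb 1)\le\mathbb 1$, which proves (4). ∎

## Appendix D: Gapped samplers

*Proof of Theorem 2.* Let $\gamma\le1$ be a lower bound for the gaps, and let $g\ge\max(1,\|G\|)$. For a small $\delta\ge1/$poly, set

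$$h=\delta^2\gamma/g^2,\qquad\delta_1=h^2g^2,$$

and let $N$ be the least power of two above $2^n/\delta_1$. Fix $\rho=\rho_s$ and $P=P_N(\rho)$. Note that $\Delta_N(\rho)\le\delta_1$.

**A stationary link.** Put $c^2=1/(1+\delta_1)$. Let $K=c\sqrt2(\mathbb 1+hG)$ with probability $1/2$, and $K=c\sqrt{2hm}\,J_a$ with probability $1/(2m)$ for each $a$. By (3),

$$\mathbb EK^\dagger K=c^2(\mathbb 1+h^2G^\dagger G),\qquad K\rho K^\dagger=\rho^{1/2}K^\dagger K\rho^{1/2}.$$

So $K$ is a link of loss $\delta_1$ from $\rho$ to itself. Its average action is $\Phi(Y)=c^2(Y+h\mathcal LY+h^2GYG^\dagger)$.

Let $\langle A,B\rangle_*=\operatorname{tr}(A^\dagger\rho^{-1/2}B\rho^{-1/2})$. By (3), $\mathcal L$ is self-adjoint for this inner product. Also $\rho^{-1/4}G\rho^{1/4}$ is Hermitian and similar to $G$, so its norm is at most $g$. For Hermitian $Y$, the gap therefore gives

$$\langle Y,\Phi Y\rangle_*\le(1-h\gamma/2)\|Y\|_*^2+(\operatorname{tr}Y)^2. \tag{D1}$$

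**The gap survives flattening.** Let $L$ be the fractional matching built from $K$ in Appendix B1. Take a traceless Hermitian $X=PXP$ with $\|X\|\le1$, and put $Y=\sum_jf_jX_{jj}f_j$.

In an eigenbasis of $\rho$ with eigenvalues $\lambda_v$, Cauchy–Schwarz gives

$$|Y_{vv'}|^2\le N\min(\lambda_v,\lambda_{v'})\sum_j|(X_{jj})_{vv'}|^2 .$$

Hence $\|Y\|_*^2\le N\|X\|_2^2$. Moreover $|\operatorname{tr}Y|\le\operatorname{tr}P-\sum_j\operatorname{tr}f_j^2\le6\delta_1N$.

Restoring the discarded pairs in (B3) costs at most $\delta_1N$. By (D1),

$$\mathbb E\operatorname{tr}(XLXL^\dagger)\le\frac{\langle Y,\Phi Y\rangle_*}N+\delta_1N\le(1-h\gamma/2)\|X\|_2^2+O(\delta_1N).$$

Both $\mathbb EL^\dagger L$ and $\mathbb ELL^\dagger$ are within $6\delta_1N$ of $P$ in trace norm, so

$$\mathbb E\|[L,X]\|_2^2\ge h\gamma\|X\|_2^2-O(\delta_1N).$$

**Mixing by unitaries.** Let $B\ge\max(1,\|L\|)$ be a poly bound, and put $\theta^2=\delta_1/B^4$. Define $u=\exp(i\theta(\xi L+\bar\xi L^\dagger))$, with $\xi$ uniform in $\{\pm1,\pm i\}$. This unitary commutes with $P$, so $X\mapsto\mathbb EuXu^\dagger$ preserves our class of operators. Taylor expansion gives

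$$\begin{aligned}\|\mathbb EuXu^\dagger\|_2^2&\le\|X\|_2^2-2\theta^2\,\mathbb E\|[L,X]\|_2^2+O(\theta^4B^4N)\\&\le(1-2\theta^2h\gamma)\|X\|_2^2+O(\theta^2\delta_1N).\end{aligned}$$

Now $\delta_1/(h\gamma)=\delta^2$. A product $U$ of poly many independent copies of $u$ therefore satisfies $\|\mathbb EUXU^\dagger\|_2^2=O(\delta^2N)$, and hence

$$\|\mathbb EUXU^\dagger\|_1=O(\delta N). \tag{D2}$$

The unitary $U$ is efficient, and $U^\dagger$ has the same law.

**Annealing.** Let $P,P'$ belong to neighboring points of $\mathcal B$, with independent mixing unitaries $U,U'$. The projectors commute, and $t:=\operatorname{tr}PP'\ge e^{-1/2}N-2^n\ge N/2$. Apply (D2) to $PP'-(t/\operatorname{tr}P)P$, and likewise for $P'$. This shows that

$$\sqrt{N/t}\;U'P'PU$$

is a fractional matching of defect $O(\delta)$.

To make it efficient, replace $P$ by $f(N\rho\otimes\hat\jmath^{-1})$, and similarly $P'$. Each replacement changes the projector by $O(\delta_1N)$ in trace norm, so the defect remains $O(\delta)$.

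Fix a heavy shell and choose $\delta=(\varepsilon p/|\mathcal B|)^3$. Apply Lemma 6 along the grid from $s$ to $0$. The projector $P_N(\rho_0)=\mathbb 1_{2^n}\otimes\mathbb 1_{N/2^n}$ is $\mathbb 1_N$ after reordering qubits. We obtain an efficient matching from $P_N(\rho_s)\otimes\mathbb 1_D$ to $\mathbb 1_{ND}$, of defect $O(\varepsilon p)$.

Let $M$ be the largest power of two not exceeding $Np/(ed)$. Proposition 8 now applies with $a=n$. ∎

## Appendix E: The depth lower bound

*Proof of Theorem 3.* We may assume that $\ell$ exceeds a large constant and that $n\ge100\ell$. Write $\rho=\rho_\beta$, $\tilde\rho=\rho\otimes|0\rangle\langle0|$, $\langle A\rangle=\operatorname{tr}\tilde\rho A$ and $\|A\|_\rho=\|A\tilde\rho^{1/2}\|_2$. Put $\bar{\mathcal J}=\mathcal J-\langle\mathcal J\rangle$. The letter $c$ denotes positive constants.

**The current fluctuates.** Since $\mathcal J$ is nonzero and traceless, it fails to commute with some single-qubit Pauli $P$. Put $F=[\mathcal J,P]^\dagger$ and $O=\rho^{-1}P\rho F-FP$. Cyclicity and $[\mathcal J,\rho]=0$ give

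$$\langle O\rangle=0,\qquad\langle\bar{\mathcal J}O\rangle=\langle FF^\dagger\rangle\ge c .$$

The last bound holds because (F1) bounds five-site marginals from below.

Let $S$ be the sum of the translates of $O$. By (F1) and (F2), $\langle S^\dagger S\rangle=O(n)$. Cauchy–Schwarz then gives $\langle\bar{\mathcal J}^2\rangle\ge cn$. By translation invariance,

$$\langle\bar{\mathcal J}j_0\rangle\ge c. \tag{E.1}$$

**Some symmetry of the model changes the energy.** The involutions $\tau_i=CZ_iC^\dagger$ commute with each other and with $\sigma=CpC^\dagger$. Let $\mathcal G$ be the group generated by those whose qubit lies within distance $10\ell$ of the origin. Let $\mathcal D$ be the average of conjugation over $\mathcal G$.

Each $\mathcal D(h_x)$ is supported within distance $2\ell$ of the support of $h_x$. For $|x|\le8\ell$ it commutes with every $\tau_i$, so it is diagonal in the basis defined by $C$. Define

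$$H_-=\sum_{-20\ell\le x\le0}h_x,\qquad H_+=\sum_{0<x\le20\ell}h_x,\qquad A_\pm=\mathcal D(H_\pm).$$

Then $[A_-,A_+]=0$, because two terms from opposite sides either have disjoint supports or are both diagonal.

The operators $B=H_--A_-$ and $W=H-\mathcal D(H)$ are supported within distance $11\ell+1$ of the origin, and $H_-+H_+=A_-+A_++W$. Consequently,

$$-ij_0=[H_-,H_-+H_+]=[B,H]+[A_-,W].$$

Since $\tilde\rho\bar{\mathcal J}$ commutes with $H$, we have $\langle\bar{\mathcal J}[B,H]\rangle=0$. So (E.1) gives $|\langle\bar{\mathcal J}[A_-,W]\rangle|\ge c$.

By (F2), we may replace $\bar{\mathcal J}$ by $I=\sum_{|x|\le30\ell}(j_x-\langle j_x\rangle)$, at a cost $O(\ell^2e^{-c\ell})$. The operators $A_-$, $I$ and $\rho^{1/2}I\rho^{-1/2}$ all have norm $O(\ell)$. Cauchy–Schwarz therefore bounds both $|\langle IA_-W\rangle|$ and $|\langle IWA_-\rangle|$ by $O(\ell^2)\|W\|_\rho$.

Thus $\|W\|_\rho\ge c\ell^{-2}$. Since $W$ is the average of $H-\tau H\tau$, some $\tau\in\mathcal G$ satisfies

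$$\|[H,\tau]\|_\rho^2\ge c\ell^{-4}. \tag{E.2}$$

**A local witness.** Let $Q$ project the workspace within distance $11\ell$ onto $|0\rangle$. Set $\Lambda=100\ell\max(1,\|h_0\|)$ and

$$H'=H+2\Lambda(\mathbb 1-Q),\qquad A=\tau H'\tau-H'.$$

Then $\tau A\tau=-A$ and $\|A\|=O(\ell)$, and $A$ is supported within distance $11\ell+1$.

Draw an energy eigenvector from $\tilde\rho$, apply $\tau$, and measure $H$ and $Q$. The energy change $w$ satisfies $\mathbb Ew^{2r}=\|\operatorname{ad}_H^r\tau\|_\rho^2$. Each commutator extends the support by at most one site on each side, so $\|\operatorname{ad}_H^\ell\tau\|\le(\Lambda/2)^\ell$. Hence

$$\mathbb E[w^2;|w|>\Lambda]\le\Lambda^24^{-\ell}.$$

On the outcome $Q=1$, transition probabilities are symmetric because $\tau$ is Hermitian. Pairing each transition with its reverse gives $\langle A\rangle=\mathbb E\varphi$, where

$$\varphi=\begin{cases}w\tanh(\beta w/2),&Q=1,\\ w+2\Lambda,&Q=0.\end{cases}$$

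In both cases $\varphi\ge cw^2/\Lambda$ when $|w|\le\Lambda$, and $\varphi\ge-w^2/\Lambda$ otherwise. With (E.2), this gives $\langle A\rangle\ge c\ell^{-5}$.

**Many witnesses.** Repeat the construction at $m=\lfloor n/(100\ell)\rfloor$ origins separated by at least $100\ell$. Normalize the witnesses $A_1,\dots,A_m$ to norm one.

Under $\tilde\rho$, their sum has mean at least $cm\ell^{-6}$, and variance $O(m)$ by (F2). Each witness changes sign under a symmetry of $\sigma$ that fixes all the others. So under $\sigma$, the sum has mean zero and variance at most $m$.

Measure the sum, and threshold at half its $\tilde\rho$-mean. By Chebyshev's inequality, this distinguishes the two states with error $O(\ell^{12}/m)=O(\ell^{13}/n)$. ∎
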